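# Whether positive confounding can explain a contingency table is undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** The rules for signed directed acyclic graphs lead from assumptions about monotonic effects to restrictions on the observed distribution. We study the converse: given a distribution, is it generated by some graph whose edges are all positive, if the unmeasured variables are not listed in advance? A covariance matrix is so generated exactly when it is completely positive. For full distributions we show that no effective criterion exists. There is a fixed number $m$ such that the question, for rational contingency tables on $m$ binary variables, is equivalent to the halting problem. It is therefore undecidable whether a distribution, together with the assumption that all confounding is positive, establishes a causal effect. The number of confounders needed to explain a table has no computable bound, and some rational tables are explained by infinitely many positive confounders but by no finite number.

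*Keywords:* Causal inference; Confounding; Directed acyclic graphs; Monotonic effects; Positive association; Undecidability.

## 1. Introduction

Investigators often know the direction of an effect without knowing its size. Wellman (1990) formalized such knowledge for probabilistic networks, and VanderWeele and Robins (2009, 2010) did so for causal directed acyclic graphs. Their rules give the sign of a causal effect, of a covariance and of confounding bias (see also VanderWeele, 2008). These rules do not require the unmeasured variables to be counted. If every edge is positive then every covariance is non-negative, however large the graph may be.

VanderWeele and Robins proposed this covariance rule as a way of checking assumptions about signs and of detecting effects when confounders are unmeasured. Both uses call for a converse. A negative covariance shows that positive confounding is not the whole explanation. What else would show it, and when may one conclude that positive confounding could explain the data?

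For graphs without signs, questions of this kind are settled in principle. Unmeasured causes of the same measured variables can be merged, and for discrete data the merged variable needs only boundedly many values (Rosset et al., 2018). Compatibility and sharp bounds then reduce to polynomial computations (Geiger and Meek, 1999; Duarte et al., 2024; Sachs et al., 2026). With signs the merging step fails, because two ordered variables do not form one ordered variable.

The distributions generated by positive graphs are those of non-decreasing functions of finitely many independent variables. They are associated in the sense of Esary et al. (1967). Kahn (2022), answering a question of Steif, showed that association is not sufficient. Gladkov (2023) found a further inequality and showed that an associated distribution need not even be a limit of such distributions. Holland and Rosenbaum (1986) gave stronger necessary conditions for the case of a single unmeasured variable. This work supplies necessary conditions but no characterization.

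We first give a complete converse for second moments. Our main result is that there is no effective converse for the whole distribution, even when the measured variables are binary, their number is fixed and their distribution is known exactly. Related undecidability results concern the validity of inequalities (Hatami and Norine, 2011) or implications amongst variables of unbounded range (Li, 2023). Here the input is a single table of fixed size. The closest analogues known to us concern quantum correlations, which do not form a closed set (Slofstra, 2019) and have an undecidable membership problem (Fu et al., 2021). We obtain both phenomena in a classical causal model, by a different method.

We use the framework of Pearl (1995). A causal directed acyclic graph has finitely many nodes, each satisfying a structural equation $X_v=f_v(pa_v,\epsilon_v)$, where $pa_v$ are the parents of $v$ and the errors $\epsilon_v$ are independent. Each node ranges over a closed subset of the real line. Following VanderWeele and Robins, a parent has a positive monotonic effect if $f_v$ is non-decreasing in that parent. It has a weak positive monotonic effect if $pr\{f_v(pa_v,\epsilon_v)>y\}$ is non-decreasing in that parent, for every $y$ and all values of the other parents. In either case the edge is called positive. Our results hold under both readings.

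As a motivating example, suppose that five symptom scores are jointly normal with unit variances. Arrange them in a circle, and suppose that neighbours have correlation 0.6 and other pairs are uncorrelated. A researcher attributes the correlations to unmeasured conditions, each of which can only worsen a symptom. No covariance is negative, and the scores are even associated (Pitt, 1982). We will see that the explanation is nevertheless impossible.

Section 2 gives definitions and two lemmas. Section 3 treats covariances. Section 4 constructs tables which force structure upon the unmeasured variables. Section 5 gives the undecidability theorem and its consequence for causal effects, and section 6 discusses limitations. Proofs are in the Appendix.

## 2. Positive graphs and positive confounding

*Definition 1 (Positively Generated Distribution).* A causal directed acyclic graph is positive if all its edges are positive. The distribution of $X=(X_1,\dots,X_m)$ is positively generated if it is the joint distribution of $m$ nodes of some positive graph. The other nodes are unmeasured.

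*Definition 2 (Table).* A table is a probability distribution on $\{0,1\}^m$. The set of positively generated tables is denoted by $\mathcal P_m$.

*Lemma 1.* A distribution generated by a positive graph with $n$ nodes is that of $f(\epsilon_1,\dots,\epsilon_n)$, where the inputs $\epsilon_t$ are independent real variables and every component of $f$ is non-decreasing. Conversely, every such distribution is generated by a positive graph with no edges amongst the measured variables. For a table, each input may be taken to have at most $2^m$ values, all of positive probability.

*Remark 1.* A distribution is thus positively generated exactly when positive confounding alone could explain it. In the terminology of Kahn (2022), $\mathcal P_m$ is the class FUI and its closure is the class UI. We call the last form in Lemma 1 a finite representation. For given $m$ and $n$ there are finitely many functions $f$ to consider, up to relabelling values, and each gives a table that is polynomial in the input probabilities. By Tarski (1951), it is therefore decidable whether a rational table has a representation with $n$ inputs.

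The next lemma is the inequality of Harris (1960) with its known case of equality (Kahn, 2022; see Chan and Pak, 2026, for extensions).

*Lemma 2.* Non-decreasing functions $\phi$ and $\psi$ of the inputs of a finite representation satisfy $\mathrm{cov}(\phi,\psi)\ge0$. Equality holds if and only if no input affects both functions.

## 3. Covariance and positive confounding

A matrix is completely positive if it equals $\Lambda\Lambda^{T}$ for some matrix $\Lambda$ with non-negative entries.

*Theorem 1.* A matrix is the covariance matrix of a positively generated distribution if and only if it is completely positive. A multivariate normal distribution is positively generated if and only if its covariance matrix is completely positive.

The proof adds signs to a covariance decomposition of the kind used for unsigned graphs by Kela et al. (2020). For $m\le4$, every positive semidefinite matrix with non-negative entries is completely positive (Maxfield and Minc, 1962). The covariance rule of VanderWeele and Robins therefore gives all restrictions on the covariance matrix of up to four variables. For five variables it does not.

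*Example 1.* In the example of the Introduction let $\rho$ be the correlation between neighbours. If the covariance matrix is $\Lambda\Lambda^T$ with $\Lambda$ non-negative, the zero correlations force each column $b$ of $\Lambda$ to vanish outside a pair of neighbours. Hence $\sum_i b_i^2\ge2\sum_i b_ib_{i+1}$, with indices taken cyclically. Summing over columns gives $5\ge10\rho$, which fails at $\rho=0.6$.

## 4. Tables which force unmeasured structure

We now construct tables whose every positive explanation must contain long chains of distinct unmeasured values. Forcing infinitely many parts of geometrically decreasing size by finitely many identities is an idea from the theory of graph limits (Lovász and Szegedy, 2011; Cooper et al., 2018). There one may sample the same unmeasured variable repeatedly. Here each is sampled once, and covariance identities must do that work.

*Definition 3 (Track and Layout).* A track $c$ consists of sites $0,\dots,n$, a set $F_c$ of flagged sites, and a symbol $\mathrm{sym}(x,y)$ from a fixed finite alphabet for each ordered pair of sites. Its value is
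$$v(c)=\sum_{t\in F_c}4^{-t}.$$
Fix a non-empty class $\mathcal T$ of tracks. A layout is a non-empty finite sequence of disjoint copies of tracks from $\mathcal T$, with positive weights $a_r$ whose sum $a$ is at most $1/5$. Its sites are ordered first by track and then by position.

The type of a site records whether it is first in its track, whether it is last and whether it is flagged. The type of a pair $(x,y)$ records which of $x<y$, $x=y$ and $x>y$ holds, and whether the sites share a track. If they do, it also records $\mathrm{sym}(x,y)$ and whether $y$ is the next site after $x$. There are finitely many types. A track is *locally allowed* if every five of its sites, with repetition permitted, have the same types and pair types as some five sites of a layout.

Given a layout, a *source* is the following mechanism. It uses independent binary inputs and returns either a site or one of two special values, $\bot$ and $\top$.

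The first stage uses one bit for each track and one override bit. It gives $\top$ if the override bit is on or at least two track bits are on. Otherwise it gives $\bot$ if no track bit is on, and enters track $r$ if only bit $r$ is on. Bit $r$ has odds $2a_r/(1-a)$, so all track bits are off with probability at least $1-2a/(1-a)\ge1/2$. We may therefore choose the override probability so that the first stage gives $\bot$ with probability $(1-a)/2$. It then enters track $r$ with probability $a_r$ and gives $\top$ with probability $(1-a)/2$.

The second stage walks along the chosen track from its first site. Each site $x$ carries two fair bits $(\alpha_x,\beta_x)$. On reaching $x$ the source acts as follows.

| $(\alpha_x,\beta_x)$ | Action |
|---|---|
| $(0,0)$ | return $\bot$ |
| $(1,1)$ | return $\top$ |
| $(0,1)$ | return $x$ |
| $(1,0)$ | move to $x+1$, or return $\bot$ if $x$ is last |

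For a last site $x$, let $(\alpha_{x+1},\beta_{x+1})$ be two spare fair bits belonging to that track. Let $G_x$ indicate that the source reaches $x$ or returns $\top$. Let $G'_x$ indicate that it returns $\top$ without reaching $x$. Thus it reaches $x$ exactly when $(G_x,G'_x)=(1,0)$.

*Definition 4 (Standard Table).* Run five independent sources on one layout, with results $x_1,\dots,x_5$. For $i\ne j$ measure the following variables.

- $V_i$ is the type of $x_i$ if $x_i$ is a site, and equals $x_i$ otherwise.
- $R_{ij}$ is the type of $(x_i,x_j)$ if both are sites, is $\top$ if either is $\top$, and is $\bot$ otherwise.
- $B_{ij}$ is the vector $(\alpha_x,\beta_x,\alpha_{x+1},\beta_{x+1},G_x,G'_x)$ of source $i$ if $x_j$ is the site $x$. It consists of zeros if $x_j=\bot$ and of ones if $x_j=\top$.

Code $V_i$ and $R_{ij}$ as binary vectors, using all zeros for $\bot$, all ones for $\top$ and distinct unit vectors for the types. The joint distribution of these binary variables is a standard table.

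The number $m$ of binary variables depends only on the alphabet. In particular, it does not depend on the number or lengths of the tracks.

We next list conditions that can be checked on an arbitrary table of these variables. For each $i$, let $j,k,j',k'$ be the other four indices in increasing order. Write $E_i$ and $\mathrm{cov}_i$ for expectation and covariance given that $V_j,V_k,V_{j'},V_{k'}$ are all types. Read the following indicators from the variables $R$, for $\sigma,\tau\in\{0,1\}$:
$$L_0=1(x_j<x_{j'}),\quad L_1=1(x_j\le x_{j'}),\quad M_0=1(x_k<x_{k'}),\quad M_1=1(x_k\le x_{k'}),$$
$$D=1(x_{j'}=x_{k'}),\quad S_{\sigma\tau}=1(x_{j'}<x_{k'})+D\,1(\sigma\le\tau),\quad T=D(L_1-L_0)(M_1-M_0).$$
Thus $T$ indicates that the four sites are reported to be equal. We abbreviate $L_\sigma,M_\tau,S_{\sigma\tau}$ to $L,M,S$.

*Definition 5 (Admissible Table).* A table is admissible if $V_1,\dots,V_5$ are simultaneously types with positive probability and the following conditions hold.

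(a) Every cell of positive probability has positive probability in some standard table.

(b) For distinct $i,j,l$, the variable $V_l$ is independent of $(V_i,V_j,R_{ij},B_{ij})$.

(c) For every $i$, let $Z$ be any of the first four coordinates of $B_{ij}$, let $Z'$ be the corresponding coordinate of $B_{ik}$, and let $Z''$ be any coordinate of $B_{ij}$ other than $Z$. Then
$$\mathrm{cov}_i(SLZ,Z')+\mathrm{cov}_i\{Z,(1-S)MZ'\}-\mathrm{cov}_i(LZ,MZ')=0\quad\text{for all }\sigma,\tau,\tag{1}$$
$$\sum_{\sigma,\tau}(-1)^{\sigma+\tau}\big[\mathrm{cov}_i(DSLZ,Z')+\mathrm{cov}_i\{Z,D(1-S)MZ'\}\big]=E_i(T)/4,\tag{2}$$
$$E_i\{T(Z-1/2)Z''\}=0.\tag{3}$$

*Remark 2.* A covariance given unmeasured variables cannot be observed. The left side of (1), however, is an observable quantity which equals a non-negatively weighted sum of such covariances. Each is non-negative by Lemma 2, so each covariance with positive weight must vanish. Once this is known, (2) forces the bit $Z$ to be fair at every unmeasured value with $T=1$, and not merely on average. A site present in all five sources then forces the next site to be present in all five.

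Let $\pi_0$ be the probability that all five sources are reported to return the same first site. Let $\pi_1$ be the probability that sources 1 to 4 are reported to return the same first site, and source 5 a flagged site of that track. For a layout with a single track $c$ of weight $a$,
$$\pi_0=(a/4)^5,\qquad \pi_1/\pi_0=v(c).\tag{4}$$

*Theorem 2.* Every standard table is admissible and positively generated. Conversely, suppose that an admissible table with $\pi_0>0$ is positively generated. Then $V_1$ reports a last site with positive probability, and $\pi_1/\pi_0$ is a weighted average of the values of finitely many locally allowed tracks.

*Example 2.* Let $\mathcal T$ consist of all unflagged tracks over a one-letter alphabet. Take a single track of weight $1/10$ and let its length tend to infinity. The standard tables converge to the table obtained by running the sources on an infinite track. This limit is the distribution of non-decreasing functions of countably many independent bits. It is rational, since the five walks can be run in step with bounded memory, making its entries absorption probabilities of a finite Markov chain with rational transitions.

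The limit is admissible by continuity and has $\pi_0=40^{-5}$, but it never reports a last site. By Theorem 2 no finite positive graph generates it. Hence, for this $m$, the set $\mathcal P_m$ is not closed, and Kahn's classes FUI and UI differ. In particular no collection of inequalities $\phi\ge0$, with each $\phi$ a continuous function of the table, characterizes $\mathcal P_m$.

## 5. Undecidability and the presence of causal effects

Two further lemmas are needed. Let $\mathcal H\subset\{0,1,\dots\}$ be the halting set and put
$$\Omega=\sum_{t\in\mathcal H}4^{-t}.$$
This is a non-computable number of the kind introduced by Specker (1949). The first lemma uses the usual encoding of a computation as an array that can be checked locally.

*Lemma 3.* There is a class $\mathcal T$ such that every locally allowed track belongs to $\mathcal T$ and $\sup_{c\in\mathcal T}v(c)=\Omega$.

A long track would ordinarily reveal its length through the denominators of its table. The second lemma shows that a few further tracks of small weight can conceal it.

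*Lemma 4.* For every class $\mathcal T$ there is an integer $C$ with the following property. For every $c\in\mathcal T$ and every integer $q\ge C$, some standard table has rational entries with a common denominator at most $q^C$, has $\pi_0>0$, and satisfies $|\pi_1/\pi_0-v(c)|\le C/q$.

The essential point is that $C$ does not depend on $c$. We can now state the main result.

*Theorem 3.* For every sufficiently large fixed $m$:

(i) no algorithm decides whether a given rational table on $m$ binary variables is positively generated, and this problem is Turing equivalent to the halting problem;

(ii) there is no computable function $h$ such that every table in $\mathcal P_m$ with common denominator $q$ is generated by a positive graph with at most $h(q)$ nodes.

Say that confounding is positive if the unmeasured nodes have no measured ancestors and every edge out of an unmeasured node is positive.

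*Corollary.* Let $m$ be as in Theorem 3 and assume that confounding is positive. Neither of the following can be decided from the exact rational table of the measured variables.

(i) With edges amongst the measured variables unrestricted, whether the table rules out the hypothesis that no measured variable affects another.

(ii) With the only possible edge amongst the measured variables being a negative edge $A\to Y$, whether the table is compatible with $E(Y_{A=1})=E(Y_{A=0})$.

*Remark 3.* In the setting of (i) every table is compatible with the assumptions, since a complete graph on the measured variables generates any table. The difficulty is therefore not one of checking a possibly misspecified model. It lies in deciding whether the data and the signs establish an effect.

## 6. Discussion

When the graph is fully specified, Lemma 1 and Tarski's procedure make compatibility with a positive graph decidable. When only a covariance matrix is used, Theorem 1 gives the complete answer without any list of confounders. Theorem 3 shows that one cannot have both the full distribution and an unspecified list. Every sound, recursively enumerable system for refuting positive confounding misses some rational table that positive confounding cannot explain. Conversely, any procedure that limits the number of unmeasured variables by a computable function of the table will sometimes declare an effect where there is none.

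These conclusions concern exact compatibility, which is the usual setting of identification theory. They do not rule out approximate procedures, and they leave the validity of individual sign rules untouched. Our tables have many variables, empty cells and exact independences. We do not know the least $m$ for which Theorem 3 holds, whether it holds for strictly positive tables, or whether membership in the closure of $\mathcal P_m$ is decidable.

## Appendix A

### A.1. Proof of lemma 1

Let $P_v(y\mid pa_v)$ be the distribution function of $f_v(pa_v,\epsilon_v)$. Replace the structural equation by
$$X_v=\inf\{y:P_v(y\mid pa_v)\ge\epsilon_v\},$$
with $\epsilon_v$ uniform on $(0,1)$. The joint distribution is unchanged, and the new equation is non-decreasing in $\epsilon_v$ and in each parent. Recursive substitution gives $f$. Conversely, given $f$, take its inputs as unmeasured parents of the measured variables.

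A table is the mean of the conditional table given $\epsilon_1$, a bounded random vector in an affine space of dimension $2^m-1$. This mean lies in the convex hull of the values of that vector. By Carathéodory's theorem we may replace the distribution of $\epsilon_1$ by one with at most $2^m$ atoms, leaving the table unchanged. Repeat this for each input and restrict $f$ to the atoms. ∎

### A.2. Proof of lemma 2

Non-negativity is Harris's inequality (see also Esary et al., 1967, Theorem 2.1). Functions of disjoint sets of inputs are independent. If $\epsilon_t$ affects both functions then, since all combinations of values have positive probability, $E(\phi\mid\epsilon_t)$ and $E(\psi\mid\epsilon_t)$ are non-constant and non-decreasing. Their covariance is therefore positive. Adding $E\{\mathrm{cov}(\phi,\psi\mid\epsilon_t)\}\ge0$ gives $\mathrm{cov}(\phi,\psi)>0$. ∎

### A.3. Proof of theorem 1

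Write $X=f(\epsilon_1,\dots,\epsilon_n)$ and $g_t=E(X\mid\epsilon_1,\dots,\epsilon_t)$, which is non-decreasing in $\epsilon_t$. Let $g'_t$ be obtained by replacing $\epsilon_t$ with an independent copy. Orthogonality of martingale differences gives
$$\mathrm{var}(X)=\tfrac12\sum_t E\{(g_t-g'_t)(g_t-g'_t)^T\}.$$
The components of $g_t-g'_t$ are either all non-negative or all non-positive, so each matrix inside the expectation is completely positive. Completely positive matrices form a closed convex cone (Berman and Shaked-Monderer, 2003), and hence $\mathrm{var}(X)$ is completely positive.

Conversely, let $\Lambda$ be non-negative and let $U$ have independent standard normal components. For any constant vector $b$, the vector $b+\Lambda U$ is positively generated and is normal with mean $b$ and covariance matrix $\Lambda\Lambda^T$. ∎

### A.4. Proof of theorem 2

*Step 1: standard tables are positively generated.* Order the results of a source by placing $\bot$ below every site and $\top$ above every site, with distinct sites incomparable. Let $\omega\le\omega'$ be two settings of its inputs.

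If their first stages differ, then $\omega$ gives $\bot$ or $\omega'$ gives $\top$. If both enter the same track, consider the first visited site at which their pairs of bits differ, if there is one. There $\omega$ has $(0,0)$ or $\omega'$ has $(1,1)$. In all cases the result is non-decreasing. It follows from Definition 4 that the codes of $V_i$ and $R_{ij}$ are non-decreasing.

The same argument applies to the source modified to return $x$ as soon as it reaches $x$. So $G_x$ and $G'_x$ are non-decreasing, and they do not depend on the bits at $x$ or $x+1$. When the inputs increase, $x_j$ stays fixed, or starts at $\bot$, or ends at $\top$. Thus $B_{ij}$ is also non-decreasing, and Lemma 1 applies.

*Step 2: separating the inputs.* Take any finite representation of an admissible table. Let $U_i$ be the vector of inputs that affect $V_i$, and let $U_0$ contain the remaining inputs. By (b) and Lemma 2, the groups $U_1,\dots,U_5$ are disjoint, and $R_{ij}$ and $B_{ij}$ are functions of $(U_0,U_i,U_j)$.

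Call a value $u_i$ of $U_i$ a *pointer* if $V_i(u_i)$ is a type. Every setting of the inputs has positive probability, so (a) applies to every setting. If $u_i$ and $u_j$ are pointers, the code of $R_{ij}$ is therefore a unit vector for every value of $U_0$. This code is non-decreasing in $U_0$, the vector $U_0$ has a least value, and distinct unit vectors are incomparable. Hence the code does not depend on $U_0$. Condition (a) now gives the following principle.

(∗) Any pointers belonging to distinct sources have the types and pair types of some sites of a layout.

We use the relations reported by $R_{ij}$ to speak of one pointer as being less than, next after or on the same track as another. We say that pointers are *tied* if they are reported equal.

The defining representation of a standard table has the same properties, with $U_i$ the inputs of source $i$ and $U_0$ empty.

*Step 3: the covariance identities.* Fix $i$. Under $E_i$ the four pointers $U_j,U_k,U_{j'},U_{k'}$ are independent, and $(U_0,U_i)$ is independent of them and retains its original distribution. Let $\gamma$ be the covariance of $Z$ and $Z'$ given the four pointers. By Lemma 2 and the Cauchy–Schwarz inequality, $0\le\gamma\le1/4$.

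The conditional means of $Z$ and $Z'$ depend only on $U_j$ and $U_k$ respectively. Suppose that the four pointers are divided into two sets, the first containing $U_j$ and the second $U_k$. If $\phi$ is a function of the first set and $\psi$ of the second, the law of total covariance gives
$$\mathrm{cov}_i(\phi Z,\psi Z')=E_i(\phi\psi\gamma).\tag{5}$$
Every covariance in (1) and (2) has this form. Indeed $SL$ and $DSL$ do not involve $U_k$, and $(1-S)M$ and $D(1-S)M$ do not involve $U_j$. Also $L$ involves only $(U_j,U_{j'})$ and $M$ only $(U_k,U_{k'})$.

Define
$$K_{\sigma\tau}=SL+(1-S)M-LM=SL(1-M)+(1-S)(1-L)M\ge0.$$
Since $T=D\sum_{\sigma,\tau}(-1)^{\sigma+\tau}LM$, equation (5) shows that (1) and (2) are equivalent to
$$E_i(K_{\sigma\tau}\gamma)=0,\qquad E_i(T\gamma)+\sum_{\sigma,\tau}(-1)^{\sigma+\tau}E_i(DK_{\sigma\tau}\gamma)=E_i(T)/4.\tag{6}$$

In the defining representation of a standard table, $\gamma=1(x_j=x_k)/4$. There $SL(1-M)=1$ implies $x_j<x_k$, and $(1-S)(1-L)M=1$ implies $x_k<x_j$. Thus $K_{\sigma\tau}\gamma=0$ and (6) holds. Equation (3) holds because, given the four pointers, $Z$ is fair and independent of $Z''$. The other conditions are immediate, so standard tables are admissible.

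Now take an arbitrary finite representation of an admissible table. The first equation in (6) gives $K_{\sigma\tau}\gamma=0$ everywhere. The second then gives $\gamma=1/4$ whenever $T=1$. So, given any four tied pointers, $Z$ is fair.

It follows that the left side of (3) is the mean of $T$ times the conditional covariance of $Z$ and $Z''$. By Lemma 2, given any four tied pointers, no input affects both $Z$ and $Z''$. Consequently the first four coordinates of $B_{ij}$ are then independent fair bits, jointly independent of the last two coordinates.

*Step 4: the next site.* Fix four tied pointers for the sources other than $i$. Let $p$ be the conditional probability that the last two coordinates of $B_{ij}$ are $(1,0)$. The following statements hold in standard tables, and hence hold here by (a).

- $U_i$ is a pointer tied with $u_j$ exactly when $B_{ij}$ has the form $(0,1,\cdot,\cdot,1,0)$.
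- If $u_j$ is not last, $U_i$ is a pointer next after $u_j$ exactly when $B_{ij}=(1,0,0,1,1,0)$.
- If $u_j$ is first and $U_i$ is a pointer on the same track, the last two coordinates of $B_{ij}$ are $(1,0)$.

By Step 3,
$$pr(U_i\text{ is tied with }u_j)=p/4,\qquad pr(U_i\text{ is next after }u_j)=p/16,\tag{7}$$
the second equation holding when $u_j$ is not last.

*Step 5: extracting a track.* Let $u^0=(u^0_1,\dots,u^0_5)$ be five tied pointers reporting a first site. Suppose that a tied tuple $u^t$ has been constructed and is not last. For each $i$, the pointer $u_i^t$ has positive probability, so $p>0$ in (7). We may therefore choose a pointer $u_i^{t+1}$ next after $u_j^t$.

By (∗) this pointer is next after $u_l^t$ for every $l\ne i$. Any two of the new pointers are next after a common pointer of a third source, and so they are tied. This defines $u^{t+1}$.

The pair type $R_{il}(u_i^s,u_l^t)$ does not depend on the choice of $i\ne l$. Indeed, by (∗) either pointer may be replaced by the tied pointer of a third source, and such replacements connect all ordered pairs of sources. The indices $t$ thus have well-defined types and pair types. Representing any five indices in five different sources shows that their types and pair types occur in a layout.

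In particular the reported order is transitive, so $s<t$ is reported whenever $s<t$. The pointers $u_1^t$ are therefore distinct. Since $U_1$ has finitely many values, the construction stops at a tuple $u^n$ reporting a last site. If $\pi_0>0$ a tuple $u^0$ exists, so $V_1$ reports a last site with positive probability.

In a layout, sharing a track is an equivalence relation, no site lies between a site and the next, and a site with a predecessor is not first. The reported types on $0,\dots,n$ are hence those of a track $c$, and $c$ is locally allowed.

*Step 6: the ratio.* Fix tied pointers $u_1,\dots,u_4$ reporting a first site, and let $w_0$ be the probability that $U_5$ is tied with them. Their conditional contribution to $\pi_0$ is $w_0$. If $w_0=0$ then $p=0$, and by Step 4 their contribution to $\pi_1$ is also zero.

If $w_0>0$, complete them to a tied tuple $u^0$ and construct $u^0,\dots,u^n$ and $c$ as in Step 5. Let $w_t$ be the probability that $U_5$ is tied with $u_1^t$. By (∗), a pointer of source 5 is next after $u_1^t$ if and only if it is tied with $u_2^{t+1}$, and hence if and only if it is tied with $u_1^{t+1}$. Equation (7) therefore gives $w_t=4^{-t}w_0$.

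Again by (∗), a pointer of source 5 on the same track as $u^0$ is not less than $u^0$, is not greater than $u^n$, and is not strictly between consecutive tuples. It is thus tied with exactly one $u^t$, and it is flagged exactly when $t\in F_c$. The conditional contribution to $\pi_1$ is consequently
$$\sum_{t\in F_c}w_t=w_0v(c).$$
Averaging over the finitely many choices of $u_1,\dots,u_4$ completes the proof. ∎

### A.5. Proof of lemma 3

Since $\mathcal H$ is recursively enumerable, there is a deterministic Turing machine, with one tape on squares $0,1,\dots$, having the following behaviour. Started on a finite binary word followed by blanks, it accepts if and only if every position of a 1 belongs to $\mathcal H$. It never moves off the left end. It enters its accepting state only on square 0, and then remains there.

Let $\mathcal T$ consist of the tracks on $0,\dots,n$ obtained from runs in which the input fits on squares $0,\dots,n$, the head never visits square $n$, and the machine has accepted by time $n$. The symbol $\mathrm{sym}(x,y)$ is the content of square $y$ at time $x$, together with the state if the head is there. The flagged sites are the positions of the 1s in the input.

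A track belongs to $\mathcal T$ exactly when the following conditions hold.

1. In the first row all tape symbols are 0, 1 or blank, and a blank is followed only by a blank. The head is on the first square, in the initial state, and nowhere else.
2. A site is flagged exactly when its tape symbol in the first row is 1.
3. Each $\mathrm{sym}(x+1,y)$ follows from $\mathrm{sym}(x,y-1)$, $\mathrm{sym}(x,y)$ and $\mathrm{sym}(x,y+1)$ by the transition rule. A missing neighbour at either end is treated as a square without the head.
4. The head does not appear in the last column, and the first entry of the last row contains the accepting state.

Indeed, induction on the rows shows that such an array is the true computation. Each instance of these conditions involves the types and pair types of at most five sites, and holds for sites on a common track in every layout. Every locally allowed track therefore belongs to $\mathcal T$.

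The sets $F_c$ for $c\in\mathcal T$ are precisely the finite subsets of $\mathcal H$. The supremum of their values is $\Omega$. ∎

### A.6. Proof of lemma 4

We express concatenation of tracks as multiplication in a tensor algebra, as Chen (1957) did for paths. We then adapt a rank argument from control theory (Krener, 1974).

*Step 1: a product formula.* The *record* of a set of sources consists of the measured variables all of whose indices lie in that set. For $1\le d\le5$, let $W_d$ be the real vector space with a basis indexed by the values of a record of $d$ sources. Let $\lambda_d(c)\in W_d$ be the distribution of that record when all $d$ sources enter track $c$. It is a rational probability vector.

Let $\mathcal A$ be the tensor algebra on $W_1\oplus\dots\oplus W_5$, with $W_d$ in degree $d$ and all terms of degree greater than 5 set to zero. This algebra is finite-dimensional. Put
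$$g_c(a)=1+\sum_{d=1}^5a^d\lambda_d(c),$$
and assign to a layout the ordered product $g=\prod_r g_{c_r}(a_r)$. Its total weight $a$ is the sum of the $W_1$ coordinates of $g$. We claim that its standard table is $\Phi(g)$, for a fixed polynomial map $\Phi$ with rational coefficients.

Specify which sources give $\bot$ at the first stage and which give $\top$, say $e$ sources in all. Divide the others into an ordered list of non-empty groups $I_1,\dots,I_k$. For $r_1<\dots<r_k$, the probability of these first-stage results, with the members of $I_s$ entering track $r_s$, is
$$\{(1-a)/2\}^e\prod_s a_{r_s}^{|I_s|}.$$
Given this event, the records of the groups are independent with distributions $\lambda_{|I_s|}(c_{r_s})$.

Given also these records, the remaining measured variables have a rational distribution which does not depend on the layout or on the $r_s$. To see this, consider sources $i$ and $j$ that do not enter a common track. The variable $R_{ij}$ is determined by $V_i$, $V_j$ and the order of the groups. If $x_j$ is not a site, $B_{ij}$ is determined by $V_j$. If it is a site, the last two coordinates of $B_{ij}$ both equal $1(V_i=\top)$, and the first four are fair bits of source $i$ which enter none of the records. Two such vectors $B_{ij}$ and $B_{il}$ share bits only when $x_j$ and $x_l$ are equal or adjacent on a track, and this is shown in a record.

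Summing over $r_1<\dots<r_k$ therefore gives $\{(1-a)/2\}^e$ times a fixed rational linear function of the component of $g$ in $W_{|I_1|}\otimes\dots\otimes W_{|I_k|}$. Summing over the finitely many specifications proves the claim.

*Step 2: the products have non-empty interior.* Exponentials of elements without constant term, and logarithms of elements with constant term 1, are given in $\mathcal A$ by finite series with rational coefficients. The coefficient of $a^d$ in $\log g_c(a)$ is rational and homogeneous of degree $d$. Let $\mathfrak g$ be the real Lie algebra generated by these coefficients for all $c\in\mathcal T$. It has a basis of rational homogeneous vectors, and we use the maximum norm in that basis.

By the Baker–Campbell–Hausdorff formula, $\exp\mathfrak g$ is a Lie group. It contains the set $\Pi$ of all finite products of elements $g_c(a)$ with $c\in\mathcal T$ and $a>0$, where for the moment the total weight is unrestricted.

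Put $\xi_c(a)=g_c(a)^{-1}\,dg_c(a)/da\in\mathfrak g$. Let $\mathfrak w$ be the span of all vectors $s^{-1}\xi_c(a)s$ with $c\in\mathcal T$, $a>0$ and $s\in\Pi\cup\{1\}$. This space is invariant under the unipotent linear map $y\mapsto g_c(a)^{-1}yg_c(a)$. It is therefore invariant under the logarithm of that map, which is $y\mapsto[y,\log g_c(a)]$. Taking coefficients in $a$ shows that $\mathfrak w$ is an ideal of $\mathfrak g$.

In the quotient group $\exp(\mathfrak g/\mathfrak w)$, each curve $g_c$ starts at the identity and has zero derivative. Hence $\log g_c(a)\in\mathfrak w$ for all $a>0$, and so $\mathfrak w=\mathfrak g$.

Consider a product $w\in\Pi$ as a function of the weights of its factors. The image of its derivative, multiplied on the left by $w^{-1}$, is spanned by the vectors $t^{-1}\xi_{c_r}(a_r)t$, where $t$ is the product of the factors after the $r$th. Replacing $w$ by $g_c(a)sw$ retains these vectors and adds $w^{-1}s^{-1}\xi_c(a)sw$. As $c$, $a$ and $s$ vary, the added vectors span $w^{-1}\mathfrak w w=\mathfrak g$.

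We can therefore increase the rank until it equals $\dim\mathfrak g$. By the submersion theorem there is an open ball $N\subset\mathfrak g$ with $\exp N\subset\Pi$.

*Step 3: rounding.* Let $\delta_t$ multiply terms of degree $d$ by $t^d$. For $t>0$ this is an automorphism of $\mathcal A$ which preserves $\mathfrak g$. It also preserves $\Pi$, since $\delta_tg_c(a)=g_c(ta)$. The set $\delta_{1/q}N$ lies within $O(1/q)$ of zero and contains a ball of radius $\eta q^{-5}$, where $\eta$ is the radius of $N$.

Fix $c\in\mathcal T$ and put $g=g_c(1/10)$. Because the $\lambda_d(c)$ are probability vectors, $g$ and $g^{-1}$ lie in a bounded set that does not depend on $c$. The mutually inverse polynomial maps
$$y\mapsto\log(ge^y),\qquad z\mapsto\log(g^{-1}e^z)$$
of $\mathfrak g$ are thus bounded and Lipschitz on bounded sets, uniformly in $c$. The image of $\delta_{1/q}N$ under the first map consequently contains a ball of radius $\eta'q^{-5}$, with $\eta'>0$ independent of $c$ and $q$.

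For all $q$ above a threshold independent of $c$, this image contains a point $z$ whose coordinates are integer multiples of $q^{-6}$. Then $e^z\in\Pi$ and $e^z=g+O(1/q)$, uniformly in $c$. For large $q$ its total weight is at most $1/5$, so $\Phi(e^z)$ is a standard table.

The entries of this table are fixed rational polynomials in the coordinates of $z$. They therefore have a common denominator bounded by a fixed power of $q$. The table differs from $\Phi(g)$ by $O(1/q)$. By (4), $\Phi(g)$ has $\pi_0=40^{-5}$ and $\pi_1/\pi_0=v(c)\le4/3$. The lemma follows on taking $C$ large enough. ∎

### A.7. Proof of theorem 3

Take $\mathcal T$ from Lemma 3 and $C$ from Lemma 4, and let $m$ be the corresponding number of binary variables. Admissibility of a rational table is decidable: condition (a) refers to one fixed finite set of cells, and the other conditions are explicit. This set of cells and the integer $C$ are finite data which may be built into an algorithm.

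For $q\ge C$, let $\Omega_q$ be the largest value of $\pi_1/\pi_0$ amongst the admissible tables in $\mathcal P_m$ that have $\pi_0>0$ and a common denominator at most $q^C$. There are finitely many tables with such denominators. So $\Omega_q$ can be computed with an oracle for membership in $\mathcal P_m$.

Theorem 2 and Lemma 3 give $\Omega_q\le\Omega$. Theorem 2 and Lemma 4 give $\Omega_q\ge v(c)-C/q$ for every $c\in\mathcal T$. Hence
$$\Omega-C/q\le\Omega_q\le\Omega,$$
and the oracle computes $\Omega$ to any prescribed accuracy. Since $\sum_{s>t}4^{-s}=4^{-t}/3$, such approximations determine successively whether each $t$ belongs to $\mathcal H$. The halting problem therefore reduces to membership.

Conversely, by Remark 1 we may test $n=1,2,\dots$ in turn, and this search halts exactly when the table belongs to $\mathcal P_m$. This proves (i). A function $h$ as in (ii) would, by Lemma 1, allow the search to stop at $n=h(q)$, contradicting (i).

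Finally, appending independent fair binary variables to a table does not change whether it is positively generated. Both statements therefore hold for every larger $m$. ∎

### A.8. Proof of the corollary

If confounding is positive and no measured variable affects another, the graph is positive. By Lemma 1 every table in $\mathcal P_m$ arises in this way. The hypothesis in (i) is thus compatible with a table exactly when the table belongs to $\mathcal P_m$.

In (ii), let $r_a$ be the probability that $Y=1$ when $A$ is set to $a$, given the unmeasured parents of $Y$. Then $r_1\le r_0$ and $E(Y_{A=a})=E(r_a)$. A zero effect therefore implies that $r_1=r_0$ almost surely. Setting $A=0$ in the equation for $Y$ then leaves the table unchanged and gives a positive graph. Conversely, each table in $\mathcal P_m$ is generated with no effect of $A$ on $Y$. Both questions are therefore undecidable by Theorem 3. ∎

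## References

Berman, A. and Shaked-Monderer, N. (2003). *Completely Positive Matrices*. Singapore: World Scientific.

Chan, S. H. and Pak, I. (2026). Equality conditions for correlation inequalities. arXiv:2607.06275.

Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. Math.* **65**, 163-178.

Cooper, J. W., Král', D. and Martins, T. L. (2018). Finitely forcible graph limits are universal. *Adv. Math.* **340**, 819-854.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *J. Am. Statist. Assoc.* **119**, 1778-1793.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* **38**, 1466-1474.

Fu, H., Miller, C. A. and Slofstra, W. (2021). The membership problem for constant-sized quantum correlations is undecidable. arXiv:2101.11087.

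Geiger, D. and Meek, C. (1999). Quantifier elimination for statistical problems. In *Uncertainty in Artificial Intelligence* **15**, 226-235.

Gladkov, N. (2023). A strong FKG inequality for multiple events. arXiv:2305.02653.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Phil. Soc.* **56**, 13-20.

Hatami, H. and Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. *J. Am. Math. Soc.* **24**, 547-565.

Holland, P. W. and Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. *Ann. Statist.* **14**, 1523-1543.

Kahn, J. (2022). A note on positive association. arXiv:2210.08653.

Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. and Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Trans. Inform. Theory* **66**, 339-349.

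Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* **12**, 43-52.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* **69**, 3493-3510.

Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory B* **101**, 269-301.

Maxfield, J. E. and Minc, H. (1962). On the matrix equation $X'X=A$. *Proc. Edinb. Math. Soc.* **13**, 125-129.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika* **82**, 669-688.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10**, 496-499.

Rosset, D., Gisin, N. and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* **18**, 910-926.

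Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.

Slofstra, W. (2019). The set of quantum correlations is not closed. *Forum Math. Pi* **7**, e1.

Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symb. Logic* **14**, 145-158.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. Berkeley: University of California Press.

VanderWeele, T. J. (2008). The sign of the bias of unmeasured confounding. *Biometrics* **64**, 702-706.

VanderWeele, T. J. and Robins, J. M. (2009). Properties of monotonic effects on directed acyclic graphs. *J. Mach. Learn. Res.* **10**, 699-718.

VanderWeele, T. J. and Robins, J. M. (2010). Signed directed acyclic graphs for causal inference. *J. R. Statist. Soc. B* **72**, 111-127.

Wellman, M. P. (1990). Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* **44**, 257-303.
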